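# A SHORT PROOF OF THE $L_2$-CONVERGENCE OF A NEAREST NEIGHBOR ESTIMATOR OF A CYCLIC POISSON INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic Poisson process is observed once, on $[0,n]$. A theorem of Mangku states that the $k_n$-th nearest neighbor estimator of its intensity is $L_2$-consistent wherever the intensity is continuous and positive. It assumes that $k_n\to\infty$, that $k_n/n\to0$, and that the error in the estimated period is bounded almost surely by a nonrandom sequence of order $o(k_n/n^2)$. We give a short, self-contained proof using only Chebyshev's and Markov's inequalities for Poisson counts and one union bound. Under the same conditions on $k_n$ and the period, the proof gives $L_p$-convergence for $1\le p<\infty$ at every continuity point, including those where the intensity vanishes.

*AMS 2010 subject classifications:* 62G05, 62G20, 60G55.

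*Key words and phrases:* cyclic Poisson process, intensity function, nearest neighbor estimator, estimated period, $L_2$-convergence.

## 1. INTRODUCTION

Consider a Poisson process $X$ on $\mathbf R$ whose intensity function $\lambda\ge0$ is locally integrable and has period $\tau>0$. Both $\lambda$ and $\tau$ are unknown. The data are the points $s_1,\dots,s_m$ of $X$ in $[0,n]$, where $m=X([0,n])$, and the quantity to be estimated is $\lambda(s)$ for a fixed $s\in\mathbf R$.

Let $\hat\tau_n>0$ be an estimator of $\tau$, which may be computed from the same data, and let $k_n$ be positive integers with

$$k_n\to\infty,\qquad k_n/n\to0. \tag{1}$$

All limits are taken as $n\to\infty$. Move each $s_i$ by a multiple of $\hat\tau_n$ to a point $\hat s_i\in[s-\hat\tau_n/2,\,s+\hat\tau_n/2)$. If $\|z\|$ denotes the distance from $z$ to the nearest integer, then

$$|\hat s_i-s|=\hat\tau_n\,\|(s_i-s)/\hat\tau_n\|. \tag{2}$$

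Write $|\hat s_{(k_n)}-s|$ for the $k_n$-th smallest of these distances. Mangku's estimator [4], [5] is

$$\hat\lambda_n(s)=\frac{\hat\tau_nk_n}{2n\,|\hat s_{(k_n)}-s|}\quad\text{if } m\ge k_n,\qquad \hat\lambda_n(s)=0\quad\text{otherwise}. \tag{3}$$

A zero denominator gives the value $+\infty$. The purpose of this note is to give a simpler proof of the main result of [5], the $L_2$-consistency of (3) under (1) and condition (4) below.

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $\lambda$ be locally integrable, periodic with period $\tau$, and continuous at $s$. Assume (1). Assume also that there are nonrandom numbers $\delta_n\to0$ such that, for each sufficiently large $n$,*

$$|\hat\tau_n-\tau|\le\delta_n\frac{k_n}{n^2}\quad\text{with probability }1. \tag{4}$$

*Then $\mathbf E|\hat\lambda_n(s)-\lambda(s)|^p\to0$ for every $1\le p<\infty$.*

The mean squared error is the sum of the variance and the squared bias. The case $p=2$ therefore gives the following statement, which contains Theorem 2.1, Theorem 2.2 and Corollary 2.3 of [5].

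**Corollary 2.2.** *Under the assumptions of Theorem 2.1,*

$$\mathbf E\hat\lambda_n(s)\to\lambda(s),\qquad Var\big(\hat\lambda_n(s)\big)\to0,\qquad MSE\big(\hat\lambda_n(s)\big)\to0.$$

The proof in [5] conditions on $X([0,n])$ and separates three ranges of its values. It represents the nearest neighbor distance through a uniform order statistic, expands a quantile function, and applies exponential inequalities for order statistics and Poisson variables. This is done for the first moment and again for the second. The estimated period is handled by an additive approximation of the distance. Such an approximation does not by itself control the reciprocal when the distance is smaller than the approximation error, a case that arises in (18) and (35) of [5]. The proof below uses no conditioning and no distribution theory of order statistics, and its Step 2 covers that case.

Several ingredients are known. Nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [3]. Passing from neighbor distances to counts is classical; see Moore and Yackel [6], who transfer consistency from kernel estimators to nearest neighbor estimators. Kernel estimators of a cyclic intensity are studied in [1] and [2]. Weak and strong consistency of (3) are due to Mangku [4], and Step 1 only reproves the weak consistency that we need. For independent samples, Singh and Póczos [7] bound negative moments of neighbor distances by integrating a tail bound, as we do in Step 3. Union bounds over grids are also standard. What we add is to place the grid on the frequency $1/\hat\tau_n$, with a mesh proportional to the distance being tested. This yields a single tail bound for (3), however $\hat\tau_n$ depends on the data.

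**Remark 2.3.** In [5], condition (4) is written as $n|\hat\tau_n-\tau|=\mathcal O(\delta_nk_n/n)$ with probability 1. The implied constant is nonrandom there (see (43) of [5] and its use after (29)), and we have absorbed it into $\delta_n$.

The result would be false if the bound were required only from a random index onward. Take $\lambda\equiv1$, $\tau=1$, $s=0$ and $E_n=\{X([0,n])\ge n^3\}$, so that $0<\mathbf P(E_n)\le n^{-2}$. Let $\hat\tau_n=n^3/\mathbf P(E_n)$ on $E_n$ and $\hat\tau_n=1$ elsewhere. By the Borel–Cantelli lemma, almost surely $\hat\tau_n=\tau$ eventually. Yet all the distances (2) are at most $n$, so $\mathbf E\hat\lambda_n(0)\ge n/2$ for large $n$.

## 3. PROOF OF THEOREM 2.1

Write $k=k_n$ and $\hat\lambda=\hat\lambda_n(s)$, and take $n\ge|s|$. Define the rescaled frequency error $\hat v$ by

$$\frac1{\hat\tau_n}=\frac1\tau+\frac{\hat vk}{4n^2}.$$

For large $n$, (4) gives $\hat\tau_n\ge\tau/2$, and hence $|\hat v|\le\epsilon_n:=8\delta_n/\tau^2\le1$, with probability 1. For $v\in\mathbf R$ and $y>0$, consider the nonrandom set

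$$A(v,y)=\left\{u\in[0,n]:\ \left\|(u-s)\Big(\frac1\tau+\frac{vk}{4n^2}\Big)\right\|\le\frac{yk}{2n}\right\}.$$

We use three facts about these sets. First, by (2) and (3),

$$\hat\lambda\ge1/y\iff X(A(\hat v,y))\ge k. \tag{5}$$

Both sides fail when $X([0,n])<k$. Second, $\|\cdot\|$ is 1-Lipschitz and $|u-s|\le2n$ on $[0,n]$, so for all $v,w\in\mathbf R$,

$$A(v,y)\subset A(w,\,y+|v-w|). \tag{6}$$

Third, for each fixed $b>0$,

$$\frac{\mathbf EX(A(v,y))}{ky}\to\lambda(s)\quad\text{uniformly in } |v|\le1,\ 0<y\le b. \tag{7}$$

This is a direct computation, given as Lemma A.1 in the Appendix.

**Step 1: convergence in probability.** Fix $y>0$. By (6), for large $n$ we have almost surely

$$X(A(0,y-\epsilon_n))\le X(A(\hat v,y))\le X(A(0,y+\epsilon_n)).$$

The two outer counts are Poisson. After division by $k$, their means tend to $y\lambda(s)$ by (7), and their variances are $\mathcal O(1/k)$. By Chebyshev's inequality, $X(A(\hat v,y))/k\to y\lambda(s)$ in probability. Now (5) shows that $\mathbf P(\hat\lambda\ge1/y)$ tends to 1 if $1/y<\lambda(s)$, and to 0 if $1/y>\lambda(s)$. Since $\hat\lambda\ge0$, it follows that $\hat\lambda\to\lambda(s)$ in probability.

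**Step 2: a tail bound.** If $N$ is Poisson with mean $\mu$, Markov's inequality gives

$$\mathbf P(N\ge k)\le\mathbf E\binom Nk=\frac{\mu^k}{k!}\le\Big(\frac{e\mu}k\Big)^k. \tag{8}$$

Put $c=2e(\lambda(s)+1)$. By (7) with $b=2$, there is $n_0$ such that for $n\ge n_0$ we have $|\hat v|\le1$ almost surely and

$$\mathbf EX(A(w,2y))\le cyk/e\quad\text{for all } |w|\le1,\ 0<y\le1.$$

Let $n\ge n_0$ and $0<y\le1$. The grid $G=y\mathbf Z\cap[-1,1]$ has at most $3/y$ points. One of them, say $w$, is within $y$ of $\hat v$, and then $A(\hat v,y)\subset A(w,2y)$ by (6). Hence (5) and (8) give

$$\mathbf P(\hat\lambda\ge1/y)\le\sum_{w\in G}\mathbf P\big(X(A(w,2y))\ge k\big)\le\frac3y\,(cy)^k. \tag{9}$$

**Step 3: integration.** Let $x\ge c$. Since $x>\lambda(s)$ and $\hat\lambda\ge0$, the inequality $|\hat\lambda-\lambda(s)|\ge x$ forces $\hat\lambda\ge x$. Using (9) with $y=1/x$, we obtain for $n\ge n_0$

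$$\mathbf E|\hat\lambda-\lambda(s)|^p\le\int_0^cpx^{p-1}\,\mathbf P\big(|\hat\lambda-\lambda(s)|\ge x\big)\,dx+\int_c^\infty3p\,x^p\Big(\frac cx\Big)^k dx.$$

The first integral tends to 0 by Step 1 and bounded convergence. Once $k>p+1$, the second equals $3pc^{p+1}/(k-p-1)$, which also tends to 0. $\square$

## APPENDIX

**Lemma A.1.** *If $\lambda$ is locally integrable, $\tau$-periodic and continuous at $s$, and $k/n\to0$, then (7) holds for every $b>0$.*

**Proof.** Let $|v|\le1$, $0<y\le b$ and $A=A(v,y)$. By (6), $A\subset A(0,b+1)$. Thus every point of $A$ lies within $(b+1)\tau k/(2n)$ of $s+\tau\mathbf Z$. This radius tends to 0, so periodicity and continuity at $s$ give $\sup_{u\in A}|\lambda(u)-\lambda(s)|\to0$, uniformly in $v$ and $y$.

The inequality defining $A$ is periodic in $u$, with period $t=(1/\tau+vk/(4n^2))^{-1}$. For $n$ beyond an index independent of $v$ and $y$, we have $0<t\le2\tau$ and $yk/n\le1$. The inequality then holds on exactly a fraction $yk/n$ of every interval of length $t$. Counting whole periods in $[0,n]$, we see that the Lebesgue measure $|A|$ lies between $(n-t)yk/n$ and $(n+t)yk/n$. Hence $|A|/(ky)$ is within $2\tau/n$ of 1.

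Since $\mathbf EX(A)=\int_A\lambda(u)\,du$, these two estimates give (7). $\square$
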